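# The Price of Not Knowing the Number of Transmitters in Random Access Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract—**Consider a permutation-invariant, reducible random access channel with $q$ input letters, one of which is silence. At most $K$ transmitters share a codebook and receive no feedback except the order to stop. Yavas, Kostina, and Effros showed that ignorance of the number $k$ of active transmitters can be free when one input distribution is optimal for every $k$. This paper asks how much it can cost in general. The *price* of a channel is the least factor by which a single code must exceed, for some $k$, the blocklength of the best identical-encoder code designed for that $k$. Messages are long, the error probability vanishes, and decoding times need not increase with $k$. We prove that the worst-case price is $\Theta(K^{1/2})$ for $q=2$, $\Theta(K^{3/4})$ for $q=3$, and $\Theta(K)$ for $q\ge4$. For $q\ge 2K+1$ it is exactly $K$. Among channels that are friendly under every input distribution, the worst-case price is bounded: it equals $e-(1+o(1))\pi^2e/(2\ln^2K)$ for every $q\ge2$. We also find, up to constant factors, how the worst-case price of general channels falls when the transmitters are given a few bits about $k$.

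## I. Introduction

A receiver that serves sporadically active devices rarely knows how many of them are speaking, and the devices know even less. Slotted ALOHA shows why this matters: its best transmission probability is the reciprocal of the unknown number.

Yavas, Kostina, and Effros [1] capture this situation in their random access channel (RAC), which builds on Polyanskiy's identical-encoder model [2]. Every active transmitter sends a long codeword. The receiver stops the transmission at time $n_k$ if it believes that $k$ transmitters are active. On discrete channels that satisfy their assumptions and have one input distribution optimal for all $k$, their code matches, to second order, the best known codes for known $k$.

Many channels, including the OR and collision channels, have no such distribution. For these, [1, Sec. V-B] compares the available input distributions, and [1, Sec. VII] suggests varying the distribution along the codeword. Neither says how much the best code loses.

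### A. Contributions and Related Works

We measure the loss by the *price* of the channel, defined in Section II-C, and determine its worst case over RACs with $q$ input letters and at most $K$ transmitters.

| Class of RACs | Worst-case price |
|---|---|
| $q=2$ | $\Theta(K^{1/2})$ |
| $q=3$ | $\Theta(K^{3/4})$ |
| $q\ge4$ | $\Theta(K)$, and exactly $K$ if $q\ge2K+1$ |
| friendly under every input distribution, $q\ge2$ | $e-(1+o(1))\dfrac{\pi^2e}{2\ln^2K}$ |

These are first-order results for vanishing error probability. In the first three rows, the decoding times may occur in any order.

The ternary case, which includes antipodal signaling with silence, has the least expected answer. An input distribution then has two parameters, and $K$ transmitters resolve each to about $K^{-1/2}$. There are thus about $K$ distinguishable distributions, apparently enough for every $k$ to demand its own. The silence letter prevents this. If the best distribution for $k$ leaves more than $B$ transmitters silent on average, then the next $B$ values of $k$ can imitate it using only $O(\sqrt B)$ distinguishable distributions. Otherwise it lies in a strip that contains only $O(\sqrt{BK})$ of them. Balancing $K/\sqrt B$ against $\sqrt{BK}$ gives $K^{3/4}$.

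The closest earlier work besides [1] is that of Langberg and Sabag [3]. They introduce the competitive ratio of rateless codes over a finite family of point-to-point channels and give a single-letter expression for it. Our price is the reciprocal of the analogous ratio. Our Lemma 1 adapts to the RAC the time-varying input distributions of [3] and of static broadcasting [4]. We regard that lemma as a tool; the contribution is the solution of the resulting extremal problems. These have no growing counterpart for a single transmitter with a fixed alphabet, where the uniform input is within a factor $q$ of capacity on every channel (see [5] for sharper bounds).

For friendly channels, we reduce the problem to a form of online bidding. The constant $e$ is the classical randomized bidding ratio [6], and bidding functions governed by delay differential equations appear in [7]. What we add is the reduction, a binary-input RAC that makes it tight, and the dependence on $K$. We make no novelty claim for online bidding itself.

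Other treatments of unknown activity address different questions. These include layered coding when the receiver knows the active set [8], and bounds for the Gaussian channel with variable [9] or fixed [10] blocklength.

### B. Paper Organization

Section II defines the model and states three lemmas. Section III presents the main results, and Section IV proves them. Section V discusses stationary designs, side information, and distinct encoders. Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Setup

Logarithms are natural, $[k]=\{1,\dots,k\}$, $[i:j]=\{i,\dots,j\}$, and $b_{n,\theta}(s)=\binom ns\theta^s(1-\theta)^{n-s}$. For $0<s<n$, we use the Stirling bounds [11, Problem 5.8]

$$\sqrt{\frac{n}{8s(n-s)}}\le b_{n,s/n}(s)\le\sqrt{\frac{n}{2\pi s(n-s)}}.\tag{1}$$

Implied constants are absolute, except in Appendix A, where they may depend on the channel and the schedule.

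### A. Assumptions on the Channel

The input alphabet is $\mathcal X=\{0,\dots,q-1\}$, where $q\ge2$ and $0$ denotes silence. The output alphabet is finite or Euclidean. A RAC [1] is a family of memoryless channels $P_{Y_k|X_{[k]}}$, $0\le k\le K<\infty$, with two properties. It is *permutation-invariant*: reordering the inputs has no effect. It is *reducible*: a transmitter that sends $0$ is equivalent to an absent one.

Together, these properties say that the output law depends only on the count vector $N=(N_1,\dots,N_{q-1})$ of the nonsilent letters. We write $W_\nu$ for the output law given $N=\nu$, and $|\nu|=\sum_a\nu_a$. We assume throughout that a lone transmitter can communicate, that is, $W_{e_a}\ne W_{\mathbf 0}$ for some unit vector $e_a$.

For inputs drawn i.i.d. from $P$, define

$$I_k(P)=I(X_{[k]};Y_k),\qquad C_k=\max_PI_k(P)>0,\qquad T_k=k/C_k,$$

and let $P_k^*$ be a maximizer. By independence and symmetry, $I(X_i;Y_k|X_{[i-1]})$ is nondecreasing in $i$. Summing the last $s$ of these terms gives an inequality of Malyutov and Mateev [12] (see also [1, Lemma 2]):

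$$I(X_{[s]};Y_k|X_{[s+1:k]})\ge\frac skI_k(P).\tag{2}$$

We call the RAC *friendly* if, for every $P$ and all $s\le k\le K$,

$$I_s(P)\ge I(X_{[s]};Y_k|X_{[s+1:k]}).\tag{3}$$

This is the friendliness condition of [1], imposed there for one chosen $P$. It holds whenever additional inputs merely degrade the output, as in the adder-erasure, Gaussian, OR, and collision channels. As in [1, Lemma 1], (2) and (3) give

$$I_s(P)/s\ge I_k(P)/k\qquad(s\le k).\tag{4}$$

Friendliness is assumed only where stated.

### B. Code Definition

**Definition 1** (after [1, Def. 1]). An $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code consists of common randomness $U$, one encoder $\mathsf f(U,\cdot)\colon[M]\to\mathcal X^{\max_kn_k}$ used by all transmitters, and decoders $\mathsf g_0,\dots,\mathsf g_K$. Decoder $\mathsf g_k$ observes $U$ and the first $n_k$ outputs. It returns either a multiset of $k$ messages or the symbol $\mathsf e$, meaning "continue." When $k$ transmitters send independent uniform messages, with probability at least $1-\epsilon_k$, decoder $\mathsf g_k$ returns the transmitted multiset and every other $\mathsf g_j$ with $n_j\le n_k$ returns $\mathsf e$.

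As suggested in [1, Sec. VII], we do not require $n_1<\dots<n_K$. Our converses therefore cover ordered codes as well.

### C. The Price of a Channel

A vector $(t_1,\dots,t_K)$ is *achievable* if some sequence of codes with $M\to\infty$ has $\max_k\epsilon_k\to0$ and $\limsup n_k/\ln M\le t_k$ for all $k\in[K]$. Lemma 1 below shows that $T_k$ is the least achievable $t_k$ for a code that has to serve only that $k$.

**Definition 2.** The price of a RAC $W$ is

$$\rho(W)=\inf\{c\colon(cT_1,\dots,cT_K)\text{ is achievable}\}\ge 1.$$

Its supremum over RACs with parameters $K$ and $q$ is $\rho(K,q)$. Its supremum over friendly ones is $\rho_{\rm F}(K,q)$.

Both suprema are nondecreasing in $q$, since extra letters can be made equivalent to silence.

### D. Schedules and Input Distributions

A *schedule* is a map $u\mapsto P_u$ from $[0,\infty)$ to input distributions that is constant on each of finitely many intervals.

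**Lemma 1.**

(a) If a schedule satisfies $\int_0^{t_k}I_k(P_u)\,du\ge k$ for all $k\in[K]$, then $(t_k)$ is achievable. The codes are deterministic, have $n_0=o(\ln M)$, and have increasing decoding times if $t_1\le\dots\le t_K$.

(b) If $(t_k)$ is achievable, then for all weights $w_k\ge0$,

$$\sum_kw_k\le\int_0^\infty\max_P\sum_{k:\,t_k>u}w_k\frac{I_k(P)}k\,du.\tag{5}$$

Both parts remain valid for codes that serve only a subset of $[K]$.

Taking $w_k=1\{k\in\mathcal K\}$ for a set $\mathcal K\subseteq[K]$ gives

$$\rho(W)\ge|\mathcal K|\Big/\Big(\max_{k\in\mathcal K}T_k\cdot\max_P\sum_{k\in\mathcal K}\frac{I_k(P)}k\Big).\tag{6}$$

To compare input distributions, let $J(\mu)$ denote $I(N;Y)$ when $N\sim\mu$. Since $J(\mu)=\min_Q\sum_\nu\mu(\nu)D(W_\nu\|Q)$,

$$\mu\le c\mu'\text{ pointwise}\quad\Longrightarrow\quad J(\mu)\le cJ(\mu').\tag{7}$$

Parametrize $P$ by $\theta\in[0,1]^{q-1}$, where $\theta_j=\mathbb P[X\ge j\mid X\ge j-1]$. Thus $1-\theta_1$ is the probability of silence. With $S_0=k$ and $S_j=\sum_{a\ge j}\nu_a$ for $j\ge1$, the law of $N$ is

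$$\mu_{k,\theta}(\nu)=\prod_{j=1}^{q-1}b_{S_{j-1},\theta_j}(S_j).\tag{8}$$

For $\kappa\ge1$, let $r=2\lceil2\sqrt\kappa\rceil$, and define the usual variance-stabilizing grid

$$\mathcal G_\kappa=\{\sin^2(\pi i/(2r))\colon0\le i\le r\}.$$

The *neighbors* of $v\in[0,1]$ are the largest grid point not above $v$ and the smallest not below it. The next lemma gives a multiplicative guarantee, however small $I_k$ may be.

**Lemma 2** (Rounding). Let $k\le\kappa$. The coordinates of any $\theta$ can be replaced by neighbors in $\mathcal G_\kappa$ so that the result $\hat\theta$ satisfies $I_k(\hat\theta)\ge60^{-(q-1)}I_k(\theta)$. The points of an interval of length $\delta$ have at most $r\sqrt\delta+3$ neighbors in total.

**Lemma 3** (Thinning). If $k\le k'\le K$ and $k'-k\le k(1-\theta_1)$, then

$$I_{k'}(\theta_1k/k',\theta_2,\dots,\theta_{q-1})\ge I_k(\theta)/2.$$

## III. Main Results

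### A. General RACs

Let $\gamma_q=\min\{q,4\}/4$.

**Theorem 1.** There are absolute constants $a,A>0$ such that, for all $K\ge1$ and $q\ge2$,

$$aK^{\gamma_q}\le\rho(K,q)\le AK^{\gamma_q}.$$

Moreover, $\rho(K,q)\le K$, with equality if $q\ge2K+1$. The lower bounds hold already for channels with binary outputs.

The bound $K$ is obtained by serving the values of $k$ one after another. With four or more letters, no code improves on this by more than a constant factor in the worst case.

### B. Friendly RACs

**Theorem 2.** Let $\omega\in(0,\pi/3)$ solve $(\pi-3\omega)\cot\omega=1+\ln K$. Every friendly RAC satisfies

$$\rho(W)\le e^{\omega\cot\omega}\,\frac{\sin\omega}{\omega}<e,\tag{9}$$

and this bound is achieved with increasing decoding times. For every $q\ge2$, as $K\to\infty$,

$$\rho_{\rm F}(K,q)=e-(1+o(1))\frac{\pi^2e}{2\ln^2K}.\tag{10}$$

The proof of (9) uses (3) only at $P=P_k^*$ for each $k$. For $K=100$, the bound is below $2.56$.

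### C. An Example RAC

Both behaviors arise from on-off keying on the Gaussian RAC. Let $X_i\in\{0,1\}$, $N=\sum_iX_i$, and $Z\sim\mathcal N(0,\sigma^2)$. A receiver that *saturates*, observing $\min\{N+Z,\tau\}$, has a friendly channel and pays less than $e$. Section IV-E shows that suitable $\tau$ and $\sigma$ attain (10).

A receiver that *quantizes to one bit* can pay the largest order possible for binary inputs. Let $Y=1\{N+Z\ge K/4\}$ with $\sigma=1$, let $\mathcal K$ consist of the integers in $[K/2,K]$, and write $p=P(1)$.

For $k\in\mathcal K$, take $p=K/(4k)$. The central limit theorem gives $H(Y)\to\ln2$ and $H(Y|N)\to0$ uniformly in $k$, so $T_k=O(K)$.

For arbitrary $p$, the binary entropy function satisfies $h(v)\le2\sqrt{\min\{v,1-v\}}$. The sub-Gaussian tail bound for $N+Z$ then gives

$$I_k(p)\le H(Y)\le2\exp\{-(kp-K/4)^2/(K+4)\}.$$

The sum of these bounds over $\mathcal K$ is $O(\sqrt K)$ if $p\ge1/8$, and is exponentially small otherwise. By (6) and Theorem 1, $\rho(W)=\Theta(\sqrt K)$.

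## IV. The RAC Codes and Their Performance

By Lemma 1(a), designing a code amounts to choosing a schedule.

### A. Code Design: The Upper Bounds in Theorem 1

Run each $P_k^*$ for time $T_k$, in increasing order of $T_k$. Then $k$ is served by time $KT_k$, so $\rho(W)\le K$.

For the finer bounds, let $\mathcal K_\ell=\{k\in[K]\colon2^{\ell-1}<T_k\le2^\ell\}$ for $\ell\in\mathbb Z$. We construct sets $\mathcal P_\ell$ of $O(K^{\gamma_q})$ distributions such that

$$\max_{P\in\mathcal P_\ell}\frac{I_k(P)}k\ge\frac{2^{-\ell}}{120^2}\qquad\text{for all }k\in\mathcal K_\ell.\tag{11}$$

This suffices. Visit the nonempty classes in increasing order of $\ell$, and run each member of $\mathcal P_\ell$ for time $120^2\,2^\ell$. Summing the geometric series shows that $k\in\mathcal K_\ell$ is served by time $O(K^{\gamma_q}2^\ell)=O(K^{\gamma_q}T_k)$.

For $q\ge4$, take $\mathcal P_\ell=\{P_k^*\colon k\in\mathcal K_\ell\}$. For $q=2$, take $\mathcal P_\ell=\mathcal G_K$ and apply Lemma 2.

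Let $q=3$. Fix a power of two $\kappa<2K$, put $B=\lceil\sqrt\kappa\rceil$, and consider the indices $k\in\mathcal K_\ell\cap(\kappa/2,\kappa]$. Let $\theta^{(k)}$ parametrize $P_k^*$. We split these indices into two types.

*Type I: $k(1-\theta^{(k)}_1)\le B$.* Round $\theta^{(k)}$ to $\mathcal G_\kappa^2$ by Lemma 2. The result satisfies (11) for this $k$. All the first coordinates $\theta_1^{(k)}$ lie in $[1-2B/\kappa,1]$, so they round to $O(\sqrt B)$ values. The second coordinates round to $O(\sqrt\kappa)$ values. Hence Type I uses $O(\kappa^{3/4})$ distributions.

*Type II: $k(1-\theta^{(k)}_1)>B$.* Divide $(\kappa/2,\kappa]$ into $O(\sqrt\kappa)$ blocks of at most $B$ consecutive integers. In a block that contains Type II indices, let $j$ be the smallest of them. Every Type II index $k$ in that block has $0\le k-j\le B<j(1-\theta_1^{(j)})$. Lemma 3 and $k\le2j$ give

$$\frac1kI_k\big(\theta_1^{(j)}j/k,\ \theta_2^{(j)}\big)\ge\frac{C_j}{2k}\ge\frac1{4T_j}\ge\frac{2^{-\ell}}4.$$

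After rounding, (11) holds for $k$. Within the block, the first coordinate ranges over an interval of length at most $B/j\le2B/\kappa$, and the second is fixed. Each block therefore uses $O(\sqrt B)$ distributions, and Type II uses $O(\kappa^{3/4})$ in all.

Summing over the powers of two $\kappa<2K$ gives $|\mathcal P_\ell|=O(K^{3/4})$. ∎

### B. The Lower Bound in Theorem 1

Since $\rho\ge1$ and $\rho(K,q)$ is monotone in $q$, we may assume $K\ge16$ and $d=q-2\in\{0,1,2\}$.

*The channel.* Put

$$m=\lfloor\sqrt K/4\rfloor^d,\qquad B=\lfloor K/(4m)\rfloor\ge1,\qquad s_i=\lceil K/2\rceil+(i-1)B\quad(i\in[m]).$$

Let $\phi_1,\dots,\phi_m$ enumerate $K^{-1/2}\{0,\dots,\lfloor\sqrt K/4\rfloor-1\}^d$. Define

$$\mathcal V_i=\Big\{\nu\colon|\nu|=s_i,\ \Big|\frac{\nu_a}{s_i}-\phi_{i,a}\Big|\le\frac2{\sqrt K}\ \text{for all }a\in[d]\Big\},\qquad\mathcal V=\bigcup_i\mathcal V_i.$$

The output is a bit with $W_\nu(1)=(1+\beta(\nu))/2$. Here $\beta=1$ on $\mathcal V$, $\beta(\mathbf 0)=K^{-1/2}$, and $\beta=0$ elsewhere. The value at $\mathbf 0$ only ensures that a lone transmitter can communicate.

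For any law of $N$, Pinsker's inequality and the bound $D\le\chi^2$ against a fair bit give

$$\tfrac12\operatorname{Var}[\beta(N)]\le I(N;Y)\le\mathbb E[\beta(N)^2].\tag{12}$$

Let $\mathcal K=\bigcup_i[s_i:s_i+B-1]$. Then $\mathcal K\subseteq[K/2,K]$ and $|\mathcal K|=mB\ge K/8$.

*Known $k$.* Let $k\in[s_i:s_i+B-1]$. Let each input be nonsilent with probability $s_i/k$. Given that it is nonsilent, let it equal $a\in[d]$ with probability $\phi_{i,a}$, and $q-1$ otherwise.

By (1), $\mathbb P[|N|=s_i]\ge(8B)^{-1/2}$; this is trivial if $k=s_i$. Given $|N|=s_i$, each $N_a/s_i$ has variance at most $1/(2K)$. Chebyshev's inequality then gives $N\in\mathcal V_i$ with conditional probability at least $3/4$. Hence $\mathbb P[N\in\mathcal V]\ge1/(4\sqrt B)$.

Decrease the probability of being nonsilent until this holds with equality. Since $0\le\beta\le1/4$ outside $\mathcal V$, (12) yields

$$C_k\ge\frac12\cdot\frac1{4\sqrt B}\cdot\frac34\cdot\Big(\frac34\Big)^2\ge\frac1{20\sqrt B},\qquad\text{so}\qquad T_k\le20K\sqrt B.\tag{13}$$

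*Unknown $k$.* We claim that there is an absolute constant $c_*$ such that every exchangeable sequence $X_{[K]}$ satisfies

$$\sum_{k=1}^K\mathbb E\big[\beta(N(X_{[k]}))^2\big]\le c_*.\tag{14}$$

The value $\beta(\mathbf 0)$ contributes at most $1$. For the rest, condition on the multiset of the $K$ letters. Suppose it has $S$ nonsilent letters, of which a fraction $\psi_a$ equal $a\in[d]$. The positions of the nonsilent letters form a uniform $S$-subset of $[K]$, independent of the order in which those letters appear.

Fix $i$ with $s_i\le S$; the other $i$ contribute nothing. The number of $k$ with $|N(X_{[k]})|=s_i$ is the gap between the $s_i$th nonsilent position and the next, where $K+1$ counts as a final position. This gap has mean $(K+1)/(S+1)\le2$. For all such $k$, $N(X_{[k]})$ is the count vector of the first $s_i$ nonsilent letters.

Hoeffding's inequality for sampling without replacement [13] bounds each one-sided deviation $t$ of a sample frequency by $e^{-2s_it^2}\le e^{-Kt^2}$. Therefore

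$$\sum_k\mathbb P[N(X_{[k]})\in\mathcal V]\le2\sum_{i=1}^m\exp\Big\{-\big((\sqrt K\|\phi_i-\psi\|_\infty-2)^+\big)^2\Big\}.$$

The points $\sqrt K\phi_i$ are distinct elements of $\mathbb Z^d$ with $d\le2$, so the right side is bounded uniformly in $\psi$ and $K$. This proves (14).

By (12) and (14), $\sum_{k\in\mathcal K}I_k(P)/k\le2c_*/K$ for every $P$. Now (6) and (13) give

$$\rho(W)\ge\frac K{320c_*\sqrt B}=\Omega(\sqrt{Km})=\Omega(K^{q/4}).\qquad∎$$

### C. Equality in Theorem 1 for Large Alphabets

Label $2K$ nonsilent letters by $(s,\pm1)$, $s\in[K]$. Suppose that exactly $s\ge1$ inputs are nonsilent and that all of them have first component $s$. The output is then the product of their signs, passed through a binary symmetric channel of capacity $(s\ln2)/K$. In all other cases the output is a fair bit.

The uniform input on $(k,\pm1)$ shows that $T_k\le K/\ln2$. For a general $P$, let $p_0=P(0)$, which we may assume is less than $1$, and let $p_s$ be the mass of $(s,\pm1)$. Bounding $J$ with the uniform $Q$ gives

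$$\sum_k\frac{I_k(P)}k\le\frac{\ln2}K\sum_s\sum_{k\ge s}\binom{k-1}{s-1}p_s^sp_0^{k-s}\le\frac{\ln2}K\sum_s\Big(\frac{p_s}{1-p_0}\Big)^s\le\frac{\ln2}K.$$

By (6) with $\mathcal K=[K]$, $\rho(W)\ge K$. This completes the proof of Theorem 1. ∎

### D. The Upper Bound in Theorem 2

By (4), $T_1\le\dots\le T_K$. Let each of $K$ transmitters draw from $P_1^*$ with probability $1/K$ and stay silent otherwise. Exactly one draws with probability at least $1/e$, so (7) gives $C_K\ge C_1/e$. Thus $T_K\le eKT_1$.

Let $\alpha=\omega\cot\omega$, $c=e^\alpha\sin\omega/\omega$, $z^*=\pi/\omega-2$, and

$$F(z)=T_1e^{\alpha z}\frac{\sin\omega z}\omega.$$

Differentiation gives

$$F'(z)=T_1e^{\alpha z}\frac{\sin\omega(z+1)}{\sin\omega}=\frac{F(z+1)}c.$$

Hence $F''(z)=F(z+2)/c^2>0$ on $[0,z^*)$. Also $F(0)=0$, $F'(0)=T_1$, and

$$F'(z^*-1)=2T_1e^{(\pi-3\omega)\cot\omega}\cos\omega\ge eKT_1\ge T_K.$$

At time $u=F(z)$, for $0\le z\le z^*$, use $P_j^*$, where $j$ is the largest index with $T_j\le F'(z)$.

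Given $k$, choose $z_k\in[0,z^*-1]$ with $F'(z_k)=T_k$. For $z\in[z_k,z_k+1]$ we have $j\ge k$, so (4) gives $I_k(P_j^*)/k\ge1/T_j\ge1/F'(z)$. Consequently,

$$\int_0^{F(z_k+1)}\frac{I_k(P_u)}k\,du\ge\int_{z_k}^{z_k+1}dz=1,\qquad F(z_k+1)=cT_k.$$

Lemma 1(a) proves (9), where $c<e$ because $\alpha<1$ and $\sin\omega<\omega$. Finally, $\omega=\pi/(\ln K+O(1))$ and $c=e(1-\omega^2/2+O(\omega^4))$. This gives the upper bound in (10). ∎

### E. The Lower Bound in Theorem 2

It suffices to take $q=2$ and $K$ large. Let $\lambda=\ln K$, and set

$$\eta=\lambda^{-3},\qquad\tau=\lambda^{11},\qquad\sigma^2=\tau/\eta,\qquad k_0=\lceil\sigma^2\rceil.$$

Let $Y=\min\{N+Z,\tau\}$ with $Z\sim\mathcal N(0,\sigma^2)$. If $X_{[s+1:k]}$ has sum $j$, then $Y_k=\min\{Y_s+j,\tau\}$. The channel is therefore friendly by data processing.

For $p=P(1)>0$, put $x=(1+\eta)\tau/p$. We first show that

$$\frac{I_k(p)}k\le\frac{(1+\eta)\eta}{2x}1\{k\le x\}+K^{-4}\qquad(k\le K),\tag{15}$$

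$$T_k\le\frac{2k}{(1-5\eta)\eta}\qquad(k_0\le k\le K).\tag{16}$$

*Proof of (15).* We always have $I_k(p)\le\operatorname{Var}[N]/(2\sigma^2)\le kp/(2\sigma^2)$, which settles the case $k\le x$. If $k>x$, then $kp>(1+\eta)\tau$, and Chernoff's bound gives

$$\delta:=\mathbb P[Y<\tau]\le\mathbb P[N\le(1-\eta/4)kp]+\mathbb P[Z\le-\eta\tau/2]\le e^{-\lambda^5/32}+e^{-\lambda^2/8}.$$

Outside this event $Y$ is constant. Hence $I_k(p)\le h(\delta)+\delta\ln(K+1)\le K^{-4}$.

*Proof of (16).* Take $p=(1-\eta)\tau/k\le\eta$. The variance $V$ of $N$ lies in $[(1-2\eta)\tau,\tau]$, and its fourth central moment satisfies $m_4\le3V^2+V\le4\tau^2$.

As a function of the signal-to-noise ratio, mutual information in Gaussian noise has derivative equal to half the minimum mean-square error. That error has derivative $-\mathbb E[\operatorname{Var}[N|N+Z]^2]$ [14], which is at least $-m_4$ by Jensen's inequality. Integrating twice,

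$$I(N;N+Z)\ge\frac V{2\sigma^2}-\frac{m_4}{4\sigma^4}\ge(1-4\eta)\frac\eta2.$$

Saturation reduces this by at most $\mathbb P[Y=\tau]\ln(K+1)$, which is $e^{-\Omega(\lambda^2)}$ by Chernoff's bound. Thus $C_k\ge(1-5\eta)\eta/2$, proving (16).

We now choose the weights in (5). The squared sine below is the familiar minimizer of Fisher information on an interval (see, e.g., [15]).

**Lemma 4.** Let $w(y)=\sin^2(\pi y/\Lambda)$ on $[0,\Lambda]$ and $w(y)=0$ elsewhere. Let $G(y,v)=e^{-v}\int_y^{y+v}w$. As $\Lambda\to\infty$,

$$\int_{\mathbb R}\sup_{v\ge0}G(y,v)\,dy\le\frac1e\Big(1+(1+o(1))\frac{\pi^2}{2\Lambda^2}\Big)\int_{\mathbb R}w.$$

Take $\Lambda=\ln(K/k_0)$. Set $w_k=\int_{\ln((k-1)/k_0)}^{\ln(k/k_0)}w$ for $k_0<k\le K$, and $w_k=0$ otherwise. Then $\sum_kw_k=\int w$.

Suppose that $(cT_k)$ is achievable with $c\le e$, and let $c'=c(1+\eta)/(1-5\eta)$. In (5), substitute $u=2c'\xi/((1+\eta)\eta)$. By (16), $cT_k>u$ implies $k>\xi$ whenever $w_k>0$. The term $K^{-4}$ in (15) contributes at most $K^{-2}\sum_kw_k$, because the relevant times are $O(K\lambda^3)$. Therefore

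$$(1-K^{-2})\int w\le c'\int_0^\infty\sup_{x>\xi}\frac1x\sum_{\xi<k\le x}w_k\,d\xi.$$

If $k>\max\{\xi,k_0\}$, then $k-1>\xi/(1+\eta)$. So, writing $\xi=(1+\eta)k_0e^y$ and $x=k_0e^{y+v}$, the inner sum is at most $\int_y^{y+v}w$. It follows that

$$(1-K^{-2})\int w\le c'(1+\eta)\int_{\mathbb R}\sup_{v\ge0}G(y,v)\,dy.$$

Since $\Lambda\sim\ln K$ and $\eta=o(\ln^{-2}K)$, Lemma 4 gives $c\ge e-(1+o(1))\pi^2e/(2\ln^2K)$. This completes the proof of Theorem 2. ∎

## V. Discussion of the Main Results

### A. Stationary Input Distributions

The code of [1, Th. 1] draws all symbols from one distribution. Such designs can lose an unbounded factor on friendly channels, even with time sharing in fixed proportions.

Consider the channel of Section IV-E. By (15), every $P$ satisfies $\sum_kI_k(P)/k\le(1+o(1))\eta/2$. By (16), $\sum_k1/T_k\ge(1-o(1))(\eta/2)\ln K$. A fixed mixture whose average $I_k$ is at least $C_k/c$ for every $k$ must therefore have $c\ge(1-o(1))\ln K$. The schedule of Section IV-D achieves $c<e$ on the same channel.

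### B. Side Information About $k$

As noted in [1], a training phase and richer feedback can inform the transmitters about the channel in operation. Theorem 1 determines how much they need to be told.

Suppose that the designer partitions $[K]$ into at most $L$ sets and builds one code for each, and that everyone is told which set contains $k$. Let $\rho_L(K,q)$ be the resulting worst-case price.

**Corollary 1.** $\rho_L(K,q)=\Theta(\max\{1,K^{\gamma_q}/L\})$.

*Proof.* For the upper bound, split each $\mathcal P_\ell$ into $L$ parts of size at most $\lceil|\mathcal P_\ell|/L\rceil$. Label $k\in\mathcal K_\ell$ by a part containing a distribution that satisfies (11) for $k$. The schedule for a label runs only the parts with that label.

For the lower bound, use the channel of Section IV-B. At least $|\mathcal K|/L$ members of $\mathcal K$ share a label. Apply (6) to them. ∎

Thus $\gamma_q\log_2K+O(1)$ bits about $k$ are necessary and sufficient to bring the worst-case price below a fixed constant greater than the one implied in Corollary 1.

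### C. Distinct Encoders and Nonvanishing Error Probability

The polynomial loss is not caused by identical encoding or by the demand for vanishing error. Allow each of the $K$ transmitters its own encoder, as in [1, Def. 2], and keep $T_k$ as the benchmark.

**Corollary 2.** Fix $\epsilon<1$ and $K\ge16$. On the channel of Section IV-B, consider codes with distinct encoders that recover the messages of every active set of size $k$ at time $n_k$ with error probability at most $\epsilon$. Then

$$\liminf_{M\to\infty}\max_k\frac{n_k}{T_k\ln M}=\Omega\big((1-\epsilon)K^{\gamma_q}\big).$$

*Proof.* Give all $K$ transmitters independent uniform messages. Order the transmitters by a uniform permutation known to the receiver, and let the first $k$ be active. Fano's inequality, as in Appendix A, and (12) give

$$(1-\epsilon)k\ln M-\ln(2\,k!)\le\sum_{i\le n_k}\mathbb E[\beta(N_{k,i})^2],$$

where $N_{k,i}$ is the count vector of the first $k$ transmitters at time $i$. At each time, the $K$ reordered inputs are exchangeable. Summing over $k\in\mathcal K$ and applying (14) yields

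$$c_*\max_{k\in\mathcal K}n_k\ge(1-\epsilon-o(1))\frac{K^2}{16}\ln M.$$

Now apply (13). ∎

## VI. Conclusion

With stop feedback alone, not knowing the number of transmitters can multiply the blocklength by a factor of order $K^{\min\{q,4\}/4}$, and by no larger order. Friendliness changes the answer qualitatively: it keeps the factor below $e$, and no smaller constant works for all $K$.

Our results fix $K$ before letting the message length grow, and they concern first-order terms only. The leading constants in Theorem 1 and the regime in which $K$ grows with the blocklength remain open.

## Appendix A: Proof of Lemma 1

*(a)* Fix $\eta>0$. Mutual information is the supremum of its values over finite quantizations of the output, and the schedule uses finitely many distributions. We may therefore assume that the output is finite, that $W_{e_a}(y)\ne W_{\mathbf 0}(y)$ for some $a$ and $y$, and that

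$$(1+\eta)\int_0^{t_k}I_k(P_u)\,du\ge(1+2\eta/3)k\qquad\text{for all }k\in[K].$$

Let $P^\circ$ put mass $p$ on $a$ and $1-p$ on $0$. Under $P^\circ$,

$$P_{Y_k}(y)=W_{\mathbf 0}(y)+kp\,(W_{e_a}(y)-W_{\mathbf 0}(y))+O(p^2).$$

Fix $p$ small enough that these $K+1$ numbers are distinct.

Draw all codeword symbols independently. The first $n_0=\lceil\sqrt{\ln M}\rceil$ symbols have law $P^\circ$, and the $i$th subsequent symbol has law $P_{i/((1+\eta)\ln M)}$. Set $n_k=n_0+k+\lceil(1+\eta)t_k\ln M\rceil$.

The transmitted messages are distinct with probability tending to one. Given this, the frequency of $y$ among the first $n_0$ outputs identifies $k$ with probability tending to one. Decoder $\mathsf g_j$ returns $\mathsf e$ unless the estimate is $j$.

If the estimate is $k\ge1$, the decoder looks for a unique $k$-set $\mathcal B$ of messages whose codewords satisfy

$$\imath(X_{\mathcal A};Y|X_{\mathcal B\setminus\mathcal A})>(1+\eta/2)|\mathcal A|\ln M\qquad\text{for all }\emptyset\ne\mathcal A\subseteq\mathcal B.$$

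Here $\imath$ is the conditional information density over times $n_0+1,\dots,n_k$. By (2) and Chebyshev's inequality, the true set passes with probability tending to one.

Consider a set with exactly $s\ge1$ untransmitted messages, and let $\mathcal A$ consist of those messages. Then $\mathbb E[e^{\imath}]\le1$, so the set passes with probability at most $M^{-(1+\eta/2)s}$. There are at most $2^kM^s$ such sets.

The sum of the $K+1$ error probabilities, averaged over codebooks, therefore vanishes, and some deterministic codebook does as well. Letting $\eta\to0$ slowly completes the proof.

*(b)* The transmitted multiset has entropy at least $k\ln M-\ln k!$ and takes at most $M^k$ values. Let $P_{U,i}$ be the law, given $U$, of the $i$th symbol of a uniformly chosen codeword. Given $U$, the $k$ inputs at time $i$ are i.i.d. with this law. Fano's inequality and memorylessness give

$$(1-\epsilon_k)k\ln M-\ln(2\,k!)\le\sum_{i\le n_k}\mathbb E[I_k(P_{U,i})].$$

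Multiply by $w_k/(k\ln M)$ and sum over $k$. At each time $i$, bound the expectation by $\max_P\sum_{k:\,n_k\ge i}w_kI_k(P)/k$. This maximum is monotone in the index set, so letting $M\to\infty$ gives (5). ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* It suffices to round one coordinate $\theta_j$ at a cost of a factor $60$. Suppose that it lies between adjacent grid points $v_-<v_+$, and write $v_\pm=\sin^2\alpha_\pm$ with $\alpha_\pm\in[0,\pi/2]$. The grid contains $1/2$ and is symmetric about it. We treat $v_+\le1/2$; in the other case, the roles of $v_-$ and $v_+$ are exchanged. Then

$$v_+-v_-=\sin(\alpha_+-\alpha_-)\sin(\alpha_++\alpha_-)\le\frac\pi r\sqrt{v_+(1-v_+)}.\tag{17}$$

By $D\le\chi^2$, the binary divergence satisfies $D(v\|v_+)\le\pi^2/(16\kappa)$ for all $v\in[v_-,v_+]$.

Let $1\le n\le\kappa$. The function $v\mapsto b_{n,v}(s)$ is unimodal with mode $s/n$. If $s/n\notin(v_-,v_+)$, then $b_{n,\theta_j}(s)\le\max_\pm b_{n,v_\pm}(s)$. Otherwise,

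$$b_{n,\theta_j}(s)\le b_{n,s/n}(s)=e^{nD(s/n\|v_+)}b_{n,v_+}(s)\le e\,b_{n,v_+}(s).$$

Let $\mu_\pm$ be the laws (8) with $\theta_j$ replaced by $v_\pm$. We have shown that $\mu_{k,\theta}\le e(\mu_-+\mu_+)$. The chain rule gives $D(\mu_-\|\mu_+)\le\pi^2/16$, so Pinsker's inequality gives $\sum_\nu\min\{\mu_-(\nu),\mu_+(\nu)\}\ge2/5$.

Let $Q_\pm$ be the output laws induced by $\mu_\pm$, and let $\bar Q=(Q_-+Q_+)/2$. Then

$$I_k(\theta)\le\sum_\nu\mu_{k,\theta}(\nu)D(W_\nu\|\bar Q)\le e\sum_\pm\big(J(\mu_\pm)+D(Q_\pm\|\bar Q)\big).\tag{18}$$

Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, and recall that $H^2\le D$. We have

$$D(Q_\pm\|\bar Q)\le\chi^2(Q_\pm\|\bar Q)=\int\frac{(dQ_+-dQ_-)^2}{2(dQ_++dQ_-)}\le H^2(Q_-,Q_+).$$

For every $\nu$, the triangle inequality for $H$ gives

$$H^2(Q_-,Q_+)\le2D(W_\nu\|Q_-)+2D(W_\nu\|Q_+).$$

Summing against $\min\{\mu_-,\mu_+\}$ yields $H^2(Q_-,Q_+)\le5(J(\mu_-)+J(\mu_+))$. Substituting in (18),

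$$I_k(\theta)\le11e\,(J(\mu_-)+J(\mu_+))\le60\max_\pm J(\mu_\pm).$$

For the last assertion, apply the identity in (17) to the endpoints of an interval of length $\delta$ in $[0,1]$. Since $\sin(\alpha_++\alpha_-)\ge\sin(\alpha_+-\alpha_-)$, we obtain $\alpha_+-\alpha_-\le(\pi/2)\sqrt\delta$. The interval thus contains at most $r\sqrt\delta+1$ grid points, and at most two neighbors lie outside it. ∎

*Proof of Lemma 3.* Let $\Delta=k'-k$, which we may assume is positive. Let $j=k(1-\theta_1)\ge\Delta$ and $p=\Delta/(j+\Delta)$. For $0\le s\le k$,

$$b_{k',k/k'}(k)\,b_{k,\theta_1}(s)=b_{k',\theta_1k/k'}(s)\,b_{k'-s,p}(\Delta).$$

Indeed, both sides equal the trinomial probability of $(s,k-s,\Delta)$ under the cell probabilities $(k\theta_1,j,\Delta)/k'$. By (1), $b_{k',k/k'}(k)\ge(8\Delta)^{-1/2}$.

For $n\ge\Delta$, the ratio $b_{n+1,p}(\Delta)/b_{n,p}(\Delta)$ is at least one exactly when $n+1\le j+\Delta$. So $b_{n,p}(\Delta)$ is largest at $n^*=\lfloor j\rfloor+\Delta\ge2\Delta$. By (1),

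$$b_{k'-s,p}(\Delta)\le b_{n^*,\Delta/n^*}(\Delta)\le(\pi\Delta)^{-1/2}.$$

Thus $b_{k,\theta_1}\le2\,b_{k',\theta_1k/k'}$ pointwise. The other factors in (8) are unchanged, and (7) completes the proof. ∎

## Appendix C: Proof of Lemma 4

Let $\omega=\pi/\Lambda$ and $R=\Lambda^{1/4}$. We have $\int w=\Lambda/2$ and $\int G(y,1)\,dy=\Lambda/(2e)$. It therefore suffices to show that the excess $E(y)=\sup_vG(y,v)-G(y,1)$ satisfies

$$\int E\le\frac{\omega^2\Lambda}{4e}+o(1/\Lambda).\tag{19}$$

*Edges.* For $y\ge\Lambda$, $G$ vanishes. For $y\le0$, the bound $w(t)\le\omega^2t^2$ gives $\sup_vG(y,v)=O(\omega^2e^y)$. For $y\in[0,R]\cup[\Lambda-R,\Lambda]$, the bound $w(y+t)\le\omega^2(R+t)^2$ gives $\sup_vG(y,v)=O(\omega^2R^2)$. These ranges contribute $O(\omega^2R^3)=o(1/\Lambda)$.

*Interior.* For $y\in[R,\Lambda-R]$, let $a=w'(y)/w(y)=O(1/R)$ and $b=\omega^2/w(y)=O(1/R^2)$. The derivative $w'$ is $2\omega^2$-Lipschitz on $\mathbb R$, so

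$$\frac{G(y,v)}{w(y)}=ve^{-v}+\frac a2v^2e^{-v}+e^{-v}\int_0^v\zeta(t)\,dt,\qquad|\zeta(t)|\le bt^2.$$

The last term and its derivative in $v$ are $O(b)$, uniformly in $v\ge0$. The whole expression is thus uniformly within $O(1/R)$ of $ve^{-v}$. Hence any maximizer has the form $v=1+\delta$ with $\delta=o(1)$, uniformly in $y$. Expanding at $v=1$ and maximizing over $\delta$,

$$\frac{E(y)}{w(y)}\le-\frac{1-o(1)}{2e}\delta^2+\Big(\frac{|a|}{2e}+O(b)\Big)|\delta|\le(1+o(1))\frac{a^2}{8e}+O(b/R).$$

Since $wa^2=4\omega^2\cos^2\omega y$ and $wb=\omega^2$, integrating over $y$ gives (19). ∎

## References

[1] R. C. Yavas, V. Kostina, and M. Effros, "Random access channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 67, no. 4, 2021; arXiv:1801.09018.

[2] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[3] M. Langberg and O. Sabag, "Competitive channel-capacity," arXiv:2306.07814, 2023.

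[4] N. Shulman and M. Feder, "Static broadcasting," in *Proc. IEEE ISIT*, 2000.

[5] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, vol. 50, no. 6, 2004.

[6] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, no. 4, 2008.

[7] M. Degryse, I. Saakour, C. Dürr, and S. Angelopoulos, "The Pareto frontier of randomized learning-augmented online bidding," arXiv:2605.06106, 2026.

[8] P. Minero, M. Franceschetti, and D. N. C. Tse, "Random access: An information-theoretic perspective," arXiv:0912.3264, 2009.

[9] R. C. Yavas, V. Kostina, and M. Effros, "Gaussian multiple and random access in the finite blocklength regime," arXiv:2001.03867, 2020.

[10] K.-H. Ngo, A. Lancho, G. Durisi, and A. Graell i Amat, "Unsourced multiple access with random user activity," arXiv:2202.06365, 2022.

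[11] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[12] M. B. Malyutov and P. S. Mateev, "Planning of screening experiments for a nonsymmetric response function," *Math. Notes*, vol. 27, 1980.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[14] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[15] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, no. 6, 1981.
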